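# When Can Terminal Ingredients Make Economic MPC No Worse than an Online Baseline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic model predictive control (EMPC) is no worse on average than a reference trajectory revealed online, provided its terminal ingredients satisfy a decrease condition of Ghosh et al. We ask when such ingredients exist. Consider a periodic system with continuous data, bounded costs, compact inputs and a bounded cost of tracking, and any horizon $N\ge2$. The condition can be met for all exogenous signals and references if and only if a controller using *no forecast and no reference* stays within a constant of the clairvoyant optimum. A square-root inequality, sharp up to a constant factor, quantifies this equivalence.

We then drop the condition and study a microgrid battery with exact forecasts over the horizon. With one demand charge, convex energy costs and a horizon cut at the month's end, we construct terminal ingredients and optimal plans whose monthly bill never exceeds that of a reference starting from the same state. With two demand charges this is impossible in general. For the Port of San Diego battery and demand rates, with synthetic loads and a two-level energy price, every deterministic choice of terminal ingredients can be made to lose an average of \$1,950 or more per month.

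## 1 Introduction

The performance of EMPC is usually certified against a steady state or another trajectory known in advance [2,3]. Microgrid (MG) operators have no such trajectory, since they forecast a day ahead and are billed monthly. Ghosh, Khurram, Cortes-Aguirre, Kleissl and Martínez [1] therefore compare EMPC with an arbitrary reference known only up to the present. Their guarantee assumes a Lyapunov-like decrease of the terminal cost. They verify it for a single billing month, with energy prices that are periodic or of bounded total variation.

Two questions remain. First, for which systems can the decrease condition be met? Second, when it cannot, can other terminal ingredients still deliver the guarantee? Copying the reference always ties with it. An EMPC, however, must apply the first input of an optimal plan, so it may be unable to copy.

Converse results for EMPC are known when the benchmark is a steady state, where dissipativity is necessary for optimal steady-state operation under a controllability condition [4]. The recent policy-guided MPC of [5] dispenses with steady states, but rolls out a known policy on a system without exogenous signals. Online peak-shaving algorithms [6,7] come with competitive ratios and are not restricted to the form of an EMPC. These works do not address either question.

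The closest argument to ours comes from automata theory. Acharya, Jurdziński and Prakash [8] compose a simulation strategy with itself to absorb any fixed lookahead, and so remove lookahead for a class of Büchi automata. Bounded regret for finite weighted automata is studied in [9]. We borrow the composition idea of [8]. Here every composition has a cost, which must be balanced against the value of lookahead.

For storage, Prat et al. [10] compare the plans that end at the lowest and highest reachable energy to test whether a horizon is long enough. We use two such plans to correct an arbitrary reference.

## 2 Contributions

The first contribution concerns general nonlinear systems, and the others concern MG dispatch.

1. Under Assumptions 1 and 2, the least average violation of the decrease condition and the least regret rate without forecasts bound each other (Theorem 5). For periodic systems and $N\ge2$, the condition can be met exactly when forecasts are worth at most a constant (Theorem 7).
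2. For a battery without demand charges, we determine all compact sets of positive real-time prices for which the condition can be met (Proposition 8).
3. For one demand charge, we give an EMPC, with its horizon cut at the month's end, that does not need the condition. In each month it either coincides with the reference or has a strictly smaller bill (Theorem 10).
4. For two demand charges, we give an instance in which no terminal ingredients achieve even the asymptotic guarantee (Theorem 12).

Section 3 fixes notation and Section 4 treats general systems. Section 5 turns to MG dispatch and Section 6 to the parameters of [1]. Sections 7 and 8 discuss the results and conclude.

## 3 Notations

We write $a^+=\max\{a,0\}$ and $w[0,t]=(w(0),\dots,w(t))$. An infimum over the empty set is $+\infty$. A superscript $r$ marks quantities of the reference. All controllers are deterministic.

## 4 Problem formulation

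### 4.1 System description

We make the forecast quantity $w$ explicit and consider
$$x(t+1)=f(x(t),u(t),w(t),t),\qquad x(0)=x_0,\tag{1}$$
with constraint $(x(t),u(t))\in\mathcal Z(w(t),t)\subseteq\mathcal X\times\mathcal U$ and stage cost $l(x,u,w,t)$. A *signal* is any sequence with $w(t)\in\mathcal W(t)$. All trajectories are understood to satisfy the constraints.

For a given signal, $J_T(z)$ is the cost of the first $T$ steps of a trajectory $z$. Its minimum over trajectories from $x_0$ is the clairvoyant cost $J_T^*$.

**Assumption 1 (Regularity).** $\mathcal X$ is a metric space and $\mathcal U$ a compact metric space. Each $\mathcal Z(w,t)$ is closed and contains a pair $(x,u)$ for every $x\in\mathcal X$. On it, $f$ and $l$ are continuous, $f$ maps into $\mathcal X$, and $|l|\le\bar l$.

**Assumption 2 (Bounded cost of tracking).** There are a constant $D$ and a rule that *tracks* any given trajectory, starting from any state at any time $t_0$. Its input at time $t$ uses only the two starting states, and the signal and given inputs up to $t$. On every interval $[t_0,T)$, its cost exceeds that of the given trajectory by at most $D$.

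A controller $\pi$ is *forecast-free* if $u(t)$ depends only on $w[0,t]$. The least regret rate of such controllers is
$$\rho=\inf_\pi\ \sup_w\ \limsup_{T\to\infty}\frac{J_T(\pi)-J_T^*}{T}\ \ge0 .$$

### 4.2 Receding horizon economic MPC

A *scenario* is a signal together with an arbitrary reference trajectory $r$ from $x_0$, whose stage costs are $l^r(t)$. At time $t$ the EMPC knows $w[0,t+N-1]$ and $u^r[0,t]$. It applies the first input of a solution of
$$\min\ \sum_{k=t}^{t+N-1}l(x(k),u(k),w(k),k)+V_f(x(t+N),t+N),\qquad x(t+N)\in\mathcal X_f(t+N).\tag{2}$$

The guarantee of [1] requires $V_f$ to be bounded below. It also requires every $x\in\mathcal X_f(t)$ to have an admissible input $u$, with successor $x'\in\mathcal X_f(t+1)$, such that
$$V_f(x',t+1)-V_f(x,t)\le-l(x,u,w(t),t)+l^r(t-N).\tag{3}$$
As in [1], write $V_f(x,t)=W(x,t)-h(t)$. The offset $h$ does not affect (2), so only $W$ and $\mathcal X_f$ must be known online.

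**Definition 3 (Designs and their drift).** A *design* specifies, for $t\ge N$, a nonempty set $\mathcal X_f(t)$ and a function $W(\cdot,t)\ge0$ on it. Both depend only on $w[0,t-1]$ and $u^r[0,t-N]$. In every scenario, $\mathcal X_f(N)$ must be reachable from $x_0$ in $N$ steps, and
$$G(t)=\sup_{x\in\mathcal X_f(t)}\ \inf_{u:\,x'\in\mathcal X_f(t+1)}\big[l(x,u,w(t),t)+W(x',t+1)-W(x,t)\big]-l^r(t-N)$$
must be finite. Put $h(T)=\sum_{t=N}^{T-1}G(t)$.

The design is *certified* if $\sup_Th(T)<\infty$ in every scenario. Its *drift* is the supremum over scenarios of $\limsup_T h(T)/T$. The infimum of the drifts of all designs with horizon $N$ is $\gamma_N$.

Ingredients that meet the requirements of [1] in every scenario give a certified design. To see this, normalize $\inf_xW(x,t)=0$. By (3), the increments of the offset are at least $G(t)$, and the lower bound on $V_f$ bounds the offset above. We allow that bound, and the input in (3), to depend on the entire scenario.

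For $N=1$, the design $\mathcal X_f(t)=\{x^r(t)\}$, $W=0$ is always certified. In the rest of this section, $N\ge2$ and $d=N-1$.

**Lemma 4 (A design matches the reference with delay).** For every design there is a map $S$ from scenarios to trajectories from $x_0$ such that:

1. The input of $S(w,r)$ at time $t$ depends only on $w[0,\max\{t,d\}]$ and $u^r[0,(t-d)^+]$.
2. For $T\ge N$, we have $J_T(S(w,r))\le J_T(r)+h(T)+C$, with $C$ independent of $T$.

*Proof.* Choose the first $N$ inputs, as a function of $w[0,d]$ and $u^r(0)$, to reach some $z(N)\in\mathcal X_f(N)$. For $t\ge N$, choose an input within $2^{-t}$ of the inner infimum in $G(t)$ at $x=z(t)$. This uses only $z(t)$, $w[0,t]$ and $u^r[0,t-d]$, which proves the first claim. The resulting stage cost $l^z(t)$ satisfies
$$l^z(t)+W(z(t+1),t+1)-W(z(t),t)\le l^r(t-N)+G(t)+2^{-t}.$$
Summing and using $W\ge0$ gives the second claim, with $C=2N\bar l+W(z(N),N)+1$. ∎

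### 4.3 Existence of terminal ingredients

The output of $S$ is itself an admissible reference, so $S$ can be applied to it again. Each application removes $d$ steps of lookahead.

**Theorem 5 (Drift and the value of forecasts).** Let Assumptions 1 and 2 hold and $N\ge2$. For every integer $k\ge1$,
$$0\le\gamma_N\le\rho\le k\gamma_N+\frac{D}{k(N-1)+1}.\tag{4}$$
In particular,
$$\rho\le\gamma_N+2\sqrt{\frac{D\gamma_N}{N-1}}.\tag{5}$$

*Proof.* Let $z$ be the trajectory of a forecast-free controller. Then $\mathcal X_f(t)=\{z(t)\}$, $W=0$ is a design, and
$$h(T)\le\sum_{t=N}^{T-1}\big(l^z(t)-l^r(t-N)\big)\le J_T(z)-J_T^*+2N\bar l.\tag{6}$$
Hence $\gamma_N\le\rho$. For the upper bound on $\rho$, fix a design of drift $\gamma$ and put $M=kd+1$.

*A reference with lookahead.* Divide time into blocks of length $M$. As in fixed-horizon control [11], let $r_0$ minimize the cost of each block from its current state. Its input at time $t$ depends only on $w[0,t+kd]$. In each block it could have tracked a trajectory attaining $J_T^*$, so
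$$J_T(r_0)\le J_T^*+DT/M+2M\bar l .$$

*Removing the lookahead.* Define $r_j=S(w,r_{j-1})$ for $1\le j\le k$. By induction and Lemma 4, the input of $r_j$ at time $t$ depends only on the signal up to time $\max\{t+(k-j)d,\ kd\}$. Applying the cost bound of Lemma 4 to each of the $k$ scenarios $(w,r_{j-1})$ gives
$$\limsup_T\frac{J_T(r_k)-J_T^*}{T}\le k\gamma+\frac DM .$$

For $t\ge kd$, all inputs of $r_k$ up to time $t$ are determined by $w[0,t]$. A forecast-free controller can therefore apply any admissible inputs until time $kd$ and then track $r_k$. Its extra cost is bounded, so $\rho\le k\gamma+D/M$.

Since $\rho\ge0$ and $k$ is arbitrary, $\gamma\ge0$. Taking the infimum over designs proves (4). For (5), take $k=\max\{1,\lceil\sqrt{D/(d\gamma_N)}\rceil\}$, or let $k\to\infty$ if $\gamma_N=0$. ∎

**Remark 6 (The square root is necessary).** For an integer $m\ge1$, let $x(t+1)=x(t)+u(t)$ with $|x|\le1$ and $|u|\le1/m$. Let $w\in\{-1,1\}$, and let the cost be $wx$ at multiples of $2m$ and zero otherwise.

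Moving toward a given trajectory as fast as possible catches it within $2m$ steps, so $D=2$. If $w(t)$ has the sign of the controller's state, the controller never has negative cost. A clairvoyant trajectory gains $1$ in every period. Thus $\rho\ge1/(2m)$.

The design $\mathcal X_f(t)=\{x^r(t-d)\}$, $W=0$ loses at most $d/m$ per period, so $\gamma_N\le d/(2m^2)$. Therefore $\rho\ge\frac12\sqrt{D\gamma_N/d}$, while $\gamma_N\to0$ as $m\to\infty$.

**Theorem 7 (Converse theorem for the decrease condition).** Let Assumptions 1 and 2 hold, and let $f,l,\mathcal Z,\mathcal W$ have a common period in $t$. Signals need not be periodic. The following are equivalent.

(a) A certified design exists for some $N\ge2$.

(b) A forecast-free controller satisfies $J_T(\pi)\le J_T^*+3D$ for all signals and all $T$.

(c) There are a forecast-free controller, with stage costs $l^\pi(t)$, and a uniformly bounded function $\lambda(x,t)$, depending on the signal only through $w[0,t-1]$, such that all admissible $(x,u)$ satisfy
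$$\lambda(f(x,u,w(t),t),t+1)-\lambda(x,t)\le l(x,u,w(t),t)-l^\pi(t).$$

(d) For every $N$ there is a certified design that ignores the reference.

*Proof.* (a)⇒(b). By Theorem 5, $\rho=0$. For a multiple $T$ of the period, let $R(T)=\inf_\pi\sup_w(J_T(\pi)-J_T^*)$, with the infimum over forecast-free controllers.

Fix a forecast-free $\pi$ and $\varepsilon>0$, and build a signal in blocks of length $T$. Given the earlier blocks, tracking the continuation of $\pi$ from $x_0$ is a forecast-free controller for the next block. By periodicity, that block can therefore be chosen so that $\pi$ pays at least
$$J_T^*(\text{block})+R(T)-D-\varepsilon$$
on it. A clairvoyant trajectory can pay at most $J_T^*(\text{block})+D$ on each block. Hence $0=\rho\ge(R(T)-2D-\varepsilon)/T$, and $R(T)\le2D$.

For $t\le T$, following a trajectory that attains $J_t^*$ and then tracking $\pi$ shows that
$$J_t(\pi)-J_t^*\le J_T(\pi)-J_T^*+D .$$
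So the set of forecast-free controllers with regret at most $3D+\varepsilon$, for all signals and all $t\le T$, is nonempty.

View a controller as a point of the product of copies of $\mathcal U$ indexed by finite signal histories. This product is compact by Tychonoff's theorem, and the sets above are closed by Assumption 1. They decrease as $T\to\infty$ and $\varepsilon\to0$, so they have a common point.

(b)⇒(c). Use the available storage [12]. Let $\lambda(x,t)$ be the supremum of $\sum_{k=t}^{T-1}(l^\pi(k)-l^z(k))$ over $T\ge t$, continuations of the signal, and trajectories $z$ from $x$ at time $t$. The empty sum gives $\lambda\ge0$. Following $\pi$ until $t$ and then tracking $z$ gives $\lambda\le4D$, by (b). Fixing the first step of $z$ gives the inequality in (c).

(c)⇒(d). Summing the inequality along any trajectory from $x_0$ bounds the regret of $\pi$. Now apply (6).

(d)⇒(a) is immediate. ∎

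Taking the sum in (6) as the offset, the ingredients in (d) satisfy (3) with equality, and $V_f$ is uniformly bounded below. Thus Theorem 7 also characterizes the original requirements of [1].

## 5 Application to optimal MG dispatch

### 5.1 Microgrid model and electricity cost

We use the model of [1] in units of energy per step. The usable stored energy obeys
$$e(t+1)=e(t)+v(t),\qquad 0\le e\le B,\quad |v|\le b .$$
The grid import is $n(t)+v(t)$, where the net load $n(t)$ is bounded. Grid limits are inactive. At price $p(t)$, the energy cost including losses is
$$c_t(v)=p(t)\big(n(t)+v+\nu|v|\big),\qquad \nu=(1-\eta)/2,\tag{7}$$
where $\eta$ is the round-trip efficiency.

The running peaks $m_1$ and $m_2$ record the largest import over all hours and over on-peak hours, respectively. They restart from zero each month. The monthly bill is $\sum_tc_t(v(t))+R_1m_1+R_2m_2$, with $R_1,R_2\ge0$. The state is $(e,m_1,m_2)$, and the stage cost charges each increase of a peak when it occurs.

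### 5.2 Real-time prices that admit a certified design

**Proposition 8 (Exact condition on the price set).** Let $R_1=R_2=0$, with state $e$, and let $p(t)$ range freely over a compact set $\mathcal P\subset(0,\infty)$. Put
$$q_-=(1+\nu)\min\mathcal P,\qquad q_+=(1-\nu)\max\mathcal P .$$
For $N\ge2$, a certified design exists if and only if no number $q=(1\pm\nu)p$ with $p\in\mathcal P$ satisfies $q_-<q<q_+$. If such a $q$ exists and $N>K:=\lceil B/b\rceil$, then
$$\gamma_N\ge\frac{B\,(q_+-q)(q-q_-)}{3K\,(q_+-q_-)}.\tag{8}$$

*Proof.* To track a trajectory, clip its inputs to the energy limits. Each clipping reduces the energy gap by the amount clipped, so Assumption 2 holds with $D=(1+\nu)B\max\mathcal P$.

Drop the common term $p(t)n(t)$. Then
$$c_t(v)\ge av\quad\text{whenever }(1-\nu)p(t)\le a\le(1+\nu)p(t).\tag{9}$$

*Sufficiency.* By (6), it suffices to find a forecast-free controller with bounded regret. If $q_+\le q_-$, then (9) always holds with $a=q_-$, so idling has bounded regret.

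Otherwise, charge as much as possible at the lowest price, discharge as much as possible at the highest price, and idle at other prices. Let $(\tilde e,\tilde v)$ be any trajectory. Put $\delta=\tilde e-e$, with successor $\delta'$, and $\Phi(\delta)=\max\{q_-\delta,q_+\delta\}$. We claim that
$$c_t(v)-c_t(\tilde v)\le\Phi(\delta)-\Phi(\delta').$$

- At the lowest price, the left side is at most $q_-(\delta-\delta')$. Either $v=b$ or the battery fills, so $(\delta')^+\le\delta^+$. Use $\Phi(\delta)=q_-\delta+(q_+-q_-)\delta^+$.
- At the highest price, the left side is at most $q_+(\delta-\delta')$, and likewise $(-\delta')^+\le(-\delta)^+$. Use $\Phi(\delta)=q_+\delta+(q_+-q_-)(-\delta)^+$.
- At other prices, the hypothesis gives (9) for both $q_-$ and $q_+$. Thus $c_t(\tilde v)\ge\Phi(\tilde v)\ge\Phi(\delta')-\Phi(\delta)$.

Since $\Phi$ is bounded, summation bounds the regret.

*Necessity.* Suppose $q=(1+\nu)p$. Use cycles made of $K$ steps at price $p$, an optional $K$ steps at the lowest price, and $K$ steps at the highest price. Subtract $q_+v$ from the cost, which changes totals by a bounded amount.

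Let $e_1$ be the controller's energy after the first part. By (9), the three parts cost at least $-(q_+-q)e_1$, $-(q_+-q_-)(B-e_1)$ and $0$. A reference that starts and ends the cycle empty can attain $-(q_+-q_-)B$ with the optional part, and $-(q_+-q)B$ without it. Choosing the option after seeing $e_1$ forces an excess per cycle of at least
$$\max\{(q-q_-)e_1,\ (q_+-q)(B-e_1)\}\ge\frac{B(q_+-q)(q-q_-)}{q_+-q_-}.$$

If $q=(1-\nu)p$, interchange the extreme prices, subtract $q_-v$, and let the reference start and end full. The same two excesses result. Thus $\rho>0$, and Theorem 5 excludes a certified design.

If $N>K$, apply this adversary to the trajectory $S(w,r)$ of Lemma 4. In each cycle starting after time $d$, its value of $e_1$ depends neither on the option nor on the reference's inputs in that cycle. The cost bound of Lemma 4 then gives (8). ∎

### 5.3 Terminal ingredients for one demand charge

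Let $R_2=0$. The energy costs $c_t$ may now be any continuous convex functions, known $N$ steps ahead. Consider a month $\{0,\dots,H-1\}$, and end the horizon of (2) at $\tau=\min\{t+N,H\}$. At time $t$, write $e=e(t)$ and $\hat e=e^r(t+1)$.

A *plan* is a feasible energy path up to time $\tau$. A *target* $\theta=(P,y)$ consists of import caps $P(s)$, for $t\le s<\tau$, and a final energy $y$. Let $V_\theta(z)$ be the least energy cost of a plan that starts from $z$ at time $t+1$ and meets $\theta$. Put
$$\varphi_\theta(z)=c_t(z-e)+V_\theta(z)$$
if the step from $e$ to $z$ respects $b$ and $P(t)$, and $\varphi_\theta(z)=\infty$ otherwise. This function is jointly convex and lower semicontinuous in $(\theta,z)$. Let $A(\theta)$ be its set of minimizers.

For a constant cap $P\ge m_1(t)$, the set $A(\theta)$ consists of the optimal next energies of (2) with the terminal ingredients
$$\mathcal X_f=\{e=y,\ m_1\le P\},\qquad V_f=R_1(P-m_1).\tag{10}$$

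The controller acts as follows.

1. Find the least constant cap $L_t\ge m_1^r(t+1)$ that admits a plan from $\hat e$ at time $t+1$. Let $y_{\rm hi}$ be the highest final energy of such a plan.
2. Put $y_{\rm lo}=(\hat e-b(\tau-t-1))^+$, and choose a constant $\bar P\ge L_t$ above every possible import in the horizon.
3. For $\theta_{\rm hi}=(L_t,y_{\rm hi})$ and $\theta_{\rm lo}=(\bar P,y_{\rm lo})$, compute $z_{\rm hi}=\max A(\theta_{\rm hi})$ and $z_{\rm lo}=\min A(\theta_{\rm lo})$. Set
$$e(t+1)=\min\{z_{\rm hi},\ \max\{z_{\rm lo},\hat e\}\}.\tag{11}$$

For the costs (7), these computations are linear programs. The analysis uses an uncrossing argument, of a kind familiar from monotone comparative statics [13].

**Lemma 9 (Exchange of starting points).** Let plans $\xi,\xi'$ start at the same time from $z\le z'$ and respect caps $P\le P'$, respectively. Suppose $\xi(s)\ge\xi'(s)$ for some $s$. Then there are a plan from $z'$ to $\xi(\tau)$ under $P$ and a plan from $z$ to $\xi'(\tau)$ under $P'$, with no larger total energy cost.

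*Proof.* Put $\delta(s)=\min_{j\le s}(\xi'(j)-\xi(j))^+$, and take the paths $\xi+\delta$ and $\xi'-\delta$. They have the required endpoints because $\delta(\tau)=0$. Wherever $\delta>0$, they lie between $\xi$ and $\xi'$.

Let $v,v'$ be the original inputs at step $s$, and let $\kappa=\delta(s)-\delta(s+1)\ge0$. The new inputs are $v-\kappa$ and $v'+\kappa$. If $\kappa>0$, then $\delta(s)\le\xi'(s)-\xi(s)$ and $\delta(s+1)\ge\xi'(s+1)-\xi(s+1)$, so $\kappa\le v-v'$. Both new inputs then lie in $[v',v]$ and have the original sum. They respect the power limit and the tighter cap, and by convexity they cost no more. ∎

**Theorem 10 (Monthly improvement on every reference).** Let $R_2=0$ and $e(0)=e^r(0)$. For every horizon, all loads, all continuous convex energy costs and every reference, rule (11) is well defined and has the following properties.

1. Each applied input begins an optimal solution of (2), with horizon ending at $\tau$, for ingredients (10) chosen from the information available at that time.
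2. At the month's end, $e(H)=e^r(H)$, and neither the energy cost nor the peak exceeds that of the reference.
3. The bill is strictly smaller unless the two trajectories coincide.

*Proof.* Let $E(t)$ and $E^r(t)$ be the accumulated energy costs, and put $L_{-1}=0$. We have $L_t\ge L_{t-1}$, because the reference's own step followed by a plan under $L_t$ is a plan from $e^r(t)$ under $L_t$. We prove the following invariant.

$(I_t)$: *We have $m_1(t)\le L_{t-1}$. For every feasible path $\xi^r$ from $e^r(t)$ up to time $\min\{t+N-1,H\}$, there is a feasible path $\xi$ from $e(t)$ with the same final energy and*
$$E(t)+\operatorname{cost}(\xi)\le E^r(t)+\operatorname{cost}(\xi^r).$$
*At each step, the import of $\xi$ is at most the larger of $L_{t-1}$ and the import of $\xi^r$.*

The statement $(I_0)$ is trivial. The statement $(I_H)$ gives the second claim, since $L_{H-1}$ is the reference's final peak.

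Assume $(I_t)$. It extends to paths ending at $\tau$ by copying the last step. Call a target *attainable* if $L_t\le P(s)\le\bar P$ for all $s$ and $V_\theta(\hat e)<\infty$. Apply $(I_t)$ to the reference's step followed by an optimal plan for $\theta$. This gives
$$E(t)+\min\varphi_\theta\le E^r(t+1)+V_\theta(\hat e)\quad\text{for all attainable }\theta.\tag{12}$$
Both $\theta_{\rm hi}$ and $\theta_{\rm lo}$ are attainable, so (11) is well defined.

Write $z=e(t+1)$. Since $z\le z_{\rm hi}$, we have $m_1(t+1)\le L_t$. It remains to show that
$$E(t+1)+V_\theta(z)\le E^r(t+1)+V_\theta(\hat e)\quad\text{for all attainable }\theta.\tag{13}$$
Indeed, $(I_{t+1})$ follows by taking $y=\xi^r(\tau)$ and letting $P(s)$ be the larger of $L_t$ and the import of $\xi^r$.

*Case $z=\hat e$.* Either $\hat e=z_{\rm hi}$, or $z_{\rm lo}\le\hat e<z_{\rm hi}$. In the latter situation, consider the segment from $\theta_{\rm lo}$ to $\theta_{\rm hi}$. Its targets are attainable and have constant caps. On it, $\min\varphi_\theta$ is finite, convex and lower semicontinuous, hence continuous. So $A$ has a closed graph, and its values are nonempty intervals.

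The targets for which $A(\theta)$ meets $[0,\hat e]$, and those for which it meets $[\hat e,B]$, form two nonempty closed sets covering the segment. These sets intersect. In either situation, then, $\hat e\in A(\theta)$ for an attainable target with constant cap. For that target, (12) gives $E(t+1)\le E^r(t+1)$, which proves (13).

*Case $z<\hat e$.* Here $z=z_{\rm hi}$. An optimal plan from $z$ for $\theta_{\rm hi}$ must touch $B$. Otherwise it could be shifted slightly upward. Charging as much as $L_t$ allows from $\hat e$ would stay above the shifted plan and end above $y_{\rm hi}$, a contradiction.

Lemma 9 therefore applies to this plan and an optimal plan from $\hat e$ for any attainable $\theta$. It gives
$$V_\theta(z)-V_\theta(\hat e)\le V_{\theta_{\rm hi}}(z)-V_{\theta_{\rm hi}}(\hat e).$$
By (12) for $\theta_{\rm hi}$, the right side is at most $E^r(t+1)-E(t+1)$. This proves (13).

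*Case $z>\hat e$.* Here $z=\min\{z_{\rm hi},z_{\rm lo}\}$. Since $y_{\rm lo}$ is reachable from $z_{\rm lo}>\hat e$, we must have $y_{\rm lo}=0$. Thus the crossing hypothesis of Lemma 9 holds whenever $\xi'$ ends at $y_{\rm lo}$.

Let $\theta_*$ be $\theta_{\rm lo}$ with its cap lowered to $L_t$ at step $t$ only. This target is attainable. By convexity,
$$z_*=\min\{z_{\rm lo},\ e+L_t-n(t)\}\in A(\theta_*),$$
and $z=\min\{z_{\rm hi},z_*\}$. If $z_{\rm hi}<z_*$, both first steps respect $L_t$, and Lemma 9 gives
$$\varphi_{\theta_{\rm hi}}(z_*)+\varphi_{\theta_*}(z_{\rm hi})\le\varphi_{\theta_{\rm hi}}(z_{\rm hi})+\varphi_{\theta_*}(z_*).$$
The right side is the sum of the two minima, so $z_{\rm hi}\in A(\theta_*)$. Hence $z\in A(\theta_*)$ in all cases.

A second use of Lemma 9 gives, for every attainable $\theta$,
$$V_\theta(z)-V_\theta(\hat e)\le V_{\theta_*}(z)-V_{\theta_*}(\hat e).$$
Together with (12) for $\theta_*$, this proves (13).

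This completes the induction. In each case $z$ is optimal for a target with constant cap, which proves the first claim.

*Strict improvement.* Consider the first step with $z\ne\hat e$. Then $e=e^r(t)$ and $E(t)=E^r(t)$, so the right side of (12) is $E(t)+\varphi_\theta(\hat e)$. If $z<\hat e$, (12) is strict for $\theta_{\rm hi}$, because $z_{\rm hi}$ is the largest minimizer. If $z>\hat e$, it is strict for $\theta_*$ by convexity, because $\hat e<z\le z_{\rm lo}$ and $z_{\rm lo}$ is the smallest minimizer.

Thus (13) holds with a margin $\mu>0$ independent of $\theta$. Continuing the induction with $E+\mu$ in place of $E$ proves the third claim. ∎

**Remark 11 (The decrease condition is not necessary).** Since $e(H)=e^r(H)$, Theorem 10 applies month after month. Without demand charges, one can instead take $H=\infty$ and keep the horizon fixed. For the costs (7) with bounded prices, $(I_t)$ then bounds $E(t)-E^r(t)$ by a constant. The closed-loop guarantee of [1] is therefore achievable for every price set in Proposition 8, including those with no certified design.

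## 6 Case study

We take the Port of San Diego parameters of [1]. Steps last 15 minutes, $N=96$, $B=1500$ kWh, $b=175$ kWh and $\nu=0.1$. The demand rates are $R_{\rm NC}=24.48$ and $R_{\rm OP}=19.19$ dollars per kW, and on-peak hours are 16:00–21:00.

### 6.1 Real-time prices

Omit the demand charges, and let prices range over $[0.1(1-\sigma),\,0.1(1+\sigma)]$ dollars per kWh, with $0\le\sigma<1$. Then $q_+-q_-=0.2(\sigma-0.1)$. By Proposition 8, a certified design exists exactly when $\sigma\le0.1$.

For wider bands, take $K=9$ and $q=(q_-+q_+)/2$ in (8). Every design then has a drift of at least $8000(\sigma-0.1)$ dollars per 30 days.

### 6.2 Two demand charges

**Theorem 12 (No terminal ingredients suffice).** Take the parameters above, with both demand charges and an initially empty battery. Let energy cost \$0.125/kWh from 11:00 to 13:30 on the first day of each month, and \$0.10/kWh otherwise. There is a reference policy, using only the $N$-step forecast, with the following property.

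Let any deterministic rule select $\mathcal X_f$, $V_f$ and an optimal solution of (2) from the information available at each time. Then there is a net load sequence such that, for every $j$, the total of the first $j$ monthly bills exceeds the reference's by at least $1950j$ dollars. This holds whether or not the horizon is cut at the month's end.

*Proof.* Put $Q=B/10$, which corresponds to 600 kW. The first day of each month contains five phases of ten steps each.

| Phase | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Start | 11:00 | 13:30 | 16:00 | 18:30 | 21:00 |
| On-peak | no | no | yes | yes | no |
| Net load | $-Q$ | $Q$ | $0$ | $Q$ | $2Q$ |

All other loads are zero, except for an optional one-step spike of $2Q+b$ at 15:45 on the second day. The spike is outside the forecast throughout phase 1 and inside it when phase 3 begins. The battery supplies at most $10Q$ over any interval, so every path through phases 3 and 4 ends with
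$$m_1\ge Q,\qquad m_1+m_2\ge2Q.\tag{14}$$

*The reference.* It charges $Q$ per step in phase 0. Without the spike, it discharges $Q$ per step in phase 4, and its peaks are $(Q,Q)$. With the spike, it discharges in phase 3 instead. It then charges $b$ just before the spike and releases it during the spike, so its peaks are $(2Q,0)$. At all other times it idles.

*Every EMPC ends phase 0 empty.* Consider an optimal plan computed during phase 0. It covers all remaining phases and lies within the month. Let $m_1,m_2$ be its terminal peaks. Suppose it ends phase 0 with positive energy, and let $s$ be its last step in phase 0 with input above $-b$, assuming there is one.

Put $a_1=\min\{m_1-Q,Q\}$ and $a_2=\min\{m_2,Q\}$. By (14), these are nonnegative and $a_1+a_2\ge Q$. Some step of a phase $i\in\{1,2\}$ has input below $a_i$, since otherwise the battery would overflow. Let $s'$ be the first such step. The stored energy is positive at times $s+1,\dots,s'$.

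Decrease the input at $s$ and increase it at $s'$ by a small $\varepsilon>0$. The plan stays feasible. Its terminal state is unchanged, because the increased import stays within the relevant peaks and the decreased import was at most $b-Q<m_1$. Its cost falls by at least
$$(0.9\cdot0.125-1.1\cdot0.1)\,\varepsilon>0 .$$
This contradicts optimality, whatever the terminal ingredients are.

So each optimal plan either ends phase 0 empty, or discharges $b$ at all its steps in phase 0. Since $B\le10b$, induction shows that the closed-loop energy is at most $b$ times the number of steps left in phase 0. It is zero when the phase ends.

*The forced commitment.* Let $\alpha B$ be the closed-loop energy at the end of phase 1. It does not depend on whether this month's spike occurs. Averaging the imports over phase 1, and over phases 2 and 3, gives
$$m_1\ge(1+\alpha)Q,\qquad m_2\ge(1-\alpha)Q/2 .$$

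With the spike, $m_1\ge2Q$, so the demand charges exceed the reference's by at least $300R_{\rm OP}(1-\alpha)$ dollars. Without it, write
$$R_1m_1+R_2m_2=R_2(m_1+m_2)+(R_1-R_2)m_1 .$$
By (14), the excess is at least $600(R_{\rm NC}-R_{\rm OP})\alpha$ dollars. In each month, choose the option with the larger bound. The excess is then at least
$$600\,\frac{R_{\rm OP}(R_{\rm NC}-R_{\rm OP})}{2R_{\rm NC}-R_{\rm OP}}>2045 .$$

*Energy costs.* Subtract $p(t)n(t)+0.1v$ from $c_t(v)$. Over the first $j$ months, $\sum v$ is zero for the reference and nonnegative for the EMPC, so this can only favour the EMPC. The remaining monthly cost of the reference is at most $0.0475B+0.02b=74.75$.

For the EMPC, the remaining cost per step is at least $0.0125v$ in phase 0 and nonnegative elsewhere. Its monthly total is thus at least $-0.0125B=-18.75$. The EMPC recovers at most \$93.50 per month, which leaves more than \$1,950. ∎

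## 7 Results and discussion

Theorem 7 shows that the decrease condition restricts the *system*. Under its hypotheses, if the value of forecasts grows without bound, no choice of terminal cost, terminal region or horizon $N\ge2$ can meet the condition. Part (c) shows that the condition is a form of dissipativity, although [1] does not assume any.

Theorems 10 and 12 concern the closed loop. With one demand charge there is a single tightest cap $L_t$, and the reference is already certain to pay for it. With two, the caps can be traded against each other. The reference in Theorem 12 pays a small premium to postpone that trade. A plan aimed at a single terminal state has no reason to pay it. This is related to the lack of recourse in open-loop predictions known from robust MPC [14].

None of this contradicts [1], whose MG guarantee covers one month and allows an additive constant. Our negative results are worst-case statements. In particular, the loads in Theorem 12 are synthetic and say nothing about the savings reported on measured data.

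## 8 Conclusions and future work

For periodic systems satisfying Assumptions 1 and 2, and $N\ge2$, terminal ingredients with the decrease property exist exactly when a forecast-free controller has bounded regret. For a battery with one demand charge, different ingredients match or improve every monthly bill of any reference with the same initial state. With two demand charges, terminal ingredients alone can fail to give even the average guarantee.

Two questions are left open: whether the last obstruction persists under a flat energy price, and how much of Theorem 10 survives forecast errors.

## References

[1] A. Ghosh, A. Khurram, C. Cortes-Aguirre, J. Kleissl, S. Martínez. Baseline-improved economic model predictive control for optimal microgrid dispatch. arXiv:2506.22406.

[2] R. Amrit, J. B. Rawlings, D. Angeli. Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control* 35, 2011.

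[3] M. J. Risbeck, J. B. Rawlings. Economic model predictive control for time-varying cost and peak demand charge optimization. *IEEE Trans. Automatic Control* 65, 2020.

[4] M. A. Müller, D. Angeli, F. Allgöwer. On necessity and robustness of dissipativity in economic model predictive control. *IEEE Trans. Automatic Control* 60, 2015.

[5] S. Msaad, R. D. McAllister. Economic model predictive control with policy-guided terminal ingredients. arXiv:2609.02628.

[6] Y. Mo, Q. Lin, M. Chen, S.-Z. J. Qin. Optimal online peak minimization using energy storage. arXiv:2103.00005.

[7] R. Lee, J. Maghakian, M. Hajiesmaili, J. Li, R. Sitaraman, Z. Liu. Online peak-aware energy scheduling with untrusted advice. *ACM e-Energy*, 2021.

[8] R. Acharya, M. Jurdziński, A. Prakash. Lookahead games and efficient determinisation of history-deterministic Büchi automata. arXiv:2404.17530.

[9] E. Filiot, I. Jecker, N. Lhote, G. A. Pérez, J.-F. Raskin. On delay and regret determinization of max-plus automata. arXiv:1701.02903.

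[10] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda, P. Pinson. How long is long enough? Finite-horizon approximation of energy storage scheduling problems. arXiv:2411.17463.

[11] M. Lin, Z. Liu, A. Wierman, L. L. H. Andrew. Online algorithms for geographical load balancing. *International Green Computing Conference*, 2012.

[12] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* 45, 1972.

[13] D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

[14] P. O. M. Scokaert, D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automatic Control* 43, 1998.
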